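# Approximating Minimax Stochastic Network Flow Problems with Uncorrelated Demands

Claude

*Autonomous unpublished manuscript*

We study minimax two-stage stochastic linear optimization with risk aversion when the second stage is a capacitated network flow problem and only the mean and covariance of the demands are known. We show that, for uncorrelated demands, a semidefinite optimization model has a provable guarantee on every directed network. Its value lies between the true worst-case cost and the worst-case cost after the variances are multiplied by a factor ρ. With nonnegative costs, this gives a ρ-approximation algorithm. When the second stage minimizes unmet demand, a model of polynomial size achieves ρ = O(K log n), where n is the number of nodes and K is the number of pieces of the disutility function. For minimum-cost flows with integer costs and polynomially bounded data, ρ = O(Kn^ε) is achieved in polynomial time for every fixed ε > 0. Both proofs construct nearly extremal distributions. For a general covariance matrix, even the worst-case expected unmet demand cannot be approximated within $2^{(\log n)^{1-\varepsilon}}$ unless NP has quasi-polynomial-time algorithms.

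*Key words*: minimax stochastic optimization; moments; network flows; semidefinite optimization; approximation algorithms

---

**1. Introduction.** Consider the minimax two-stage problem

$$\min_{x\in X}\big(c'x+Z(x,\Sigma)\big),\qquad Z(x,\Sigma)=\sup_{P\in\mathcal P(\mu,\Sigma)}\mathbb E_P\big[\mathbb U(\mathcal Q(\tilde h,x))\big].\tag{1}$$

Here $\mathcal P(\mu,\Sigma)$ consists of all distributions on $\mathbb R^n$ with mean $\mu$ and covariance matrix $\Sigma$. The disutility function is $\mathbb U(y)=\max_{k\le K}(\alpha_ky+\beta_k)$, with all $\alpha_k\ge0$. The second stage is a flow problem on a directed network with nodes $0,1,\dots,n$ and arc set $E$:

$$\mathcal Q(h,x)=\min_{0\le w\le u(x)}\ q'w+L\sum_{i=1}^n\big(h_i-(Ww)_i\big)_+ .\tag{2}$$

Node 0 is the source, $h_i$ is the net demand at node $i$, and $(Ww)_i$ is the net inflow there. Shortage costs $L$ per unit and surplus is free. The first stage sets the capacities $u(x)$, which include production levels on the arcs leaving the source. Production-transportation, transshipment and process flexibility problems with a uniform shortage penalty have this form.

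Moment-based minimax models go back to Scarf [20]. Bertsimas et al. [4] studied (1) for general linear recourse. They gave an exact semidefinite formulation for a random objective and proved NP-hardness for a random right-hand side. In the latter case their formulation lists the dual extreme points, and a network has exponentially many. Accordingly, their production-transportation application has random costs and known demands. The tractability theorem of Delage and Ye [5] also does not cover (2), because it requires an explicit maximum of concave functions.

Later work on convex recourse costs took two main routes. The first uses completely positive formulations and their semidefinite relaxations (Natarajan et al. [16], Hanasusanto and Kuhn [11], Yan et al. [21]). The second restricts the cost structure or discards correlation information (Govindarajan et al. [8], Padmanabhan et al. [17]). Approximation guarantees are available when the dependence is left unspecified. Examples are the price of correlations of Agrawal et al. [1] and the results of Foussoul and Goyal [7] for a newsvendor on a metric with known means and variances. We know of no earlier subpolynomial guarantee for (1) on general networks.

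The most basic covariance information is that the demands are uncorrelated. Two examples show that it can neither be ignored nor replaced by normality. Take $L=1$, $q=0$, $\mu=0$ and $\Sigma=I$, with no arcs at the source, and let the capacities tend to infinity.

1. If all demand nodes are joined in both directions, then $Z=\sqrt n/2$. Ignoring the correlations gives $n/2$.
2. Arrange the nodes in $\sqrt n$ equal layers, with all arcs from earlier to later layers. The normal distribution gives expected cost $O(\sqrt n)$. Giving one random layer independent demands $\pm n^{1/4}$ shows that $Z\ge n^{3/4}/2$.

Even on a single directed path, this limit asks for the largest expected maximum of the partial sums of orthogonal random variables. That is the subject of the Rademacher–Menshov theorem, whose sharp form for unequal variances is due to Paszkiewicz [18] (see also Bednorz [3]).

**1.1. Contributions and paper outline.** Throughout, $n\ge2$, logarithms are in base 2, and $C$ denotes an absolute constant that may change between occurrences. We make the following assumptions.

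ASSUMPTION 1. *The data are rational and $X$ is a nonempty polytope. The capacities $u_e(x)$ are finite, affine in $x$, and nonnegative on $X$. The costs $q_e\ge0$ and $L\ge1$ are integers.*

ASSUMPTION 2 (dropped in §5). *The demands are uncorrelated: $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2)$ with $\sigma_i\ge0$.*

The results are organized as follows.

1. In §2 we define semidefinite upper bounds $Z_r(x,\Sigma)$ of size $K(n(L+1))^{O(r)}$. We reduce the guarantee
$$Z(x,\Sigma)\le Z_r(x,\Sigma)\le Z(x,\rho\Sigma)\qquad\text{for all }x\in X\tag{3}$$
to a rounding problem in which the network no longer appears. The means and the capacities are not perturbed in (3).

2. In §3 we prove (3) for $L=1$, which includes expected unmet demand, with $r=3$ and $\rho=O(K\log n)$. No bound on the means, variances or capacities is needed.

3. In §4 we treat general integer costs, with the data bounded by a parameter $N$ as in Assumption 3. A constant level $r=O(1/\varepsilon)$ gives $\rho=O_\varepsilon(KN^\varepsilon)$. A model of quasi-polynomial size gives $\rho=K2^{O(\sqrt{\log N\log\log N})}$.

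4. In §5 we show that the logarithmic guarantee cannot extend to general covariance matrices, unless NP has quasi-polynomial-time algorithms.

**2. Semidefinite optimization formulation.** Put $p_0=0$. By linear programming duality,

$$\mathcal Q(h,x)=\max_{p\in[0,L]^n}\ h'p-G_x(p),\qquad G_x(p)=\sum_{e=(i,j)}u_e(x)(p_j-p_i-q_e)_+ .\tag{4}$$

By total unimodularity, the maximum is attained in $\{0,\dots,L\}^n$. Since $\mathbb U(\mathcal Q(\cdot,x))$ is convex, adding independent centered noise cannot lower the expected cost. Hence $Z(x,\Sigma)$ is unchanged if we allow every covariance matrix $\preceq\Sigma$.

**2.1. The model.** We combine the conditional moments of [4] and the cross moments of [16] with the hierarchy of Lasserre [12].

A function on $\{0,\dots,L\}^n$ is *$r$-local* if it depends on at most $r$ coordinates. Let $\mathcal F_r$ be the span of these functions, where $r\ge3$. A linear functional $\tilde{\mathbb E}$ on $\mathcal F_{2r}$ is *positive* if $\tilde{\mathbb E}f^2\ge0$ for all $f\in\mathcal F_r$. This is a linear matrix inequality. A positive functional with $\tilde{\mathbb E}1=1$ is a *pseudo-expectation of level $r$*.

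A nonnegative $r$-local function is the square of an $r$-local function. Thus, on any $r$ coordinates, a pseudo-expectation is a true expectation. We write $\tilde{\mathbb P}$ for the corresponding probabilities. The formula $\|f\|^2=\tilde{\mathbb E}f^2$ defines a Euclidean seminorm on $\mathcal F_r$.

Define

$$\begin{aligned}Z_r(x,\Sigma)=\max\ &\sum_{k=1}^K\Big(\alpha_k\big(\operatorname{tr}Y_k+\tilde{\mathbb E}_k[\mu'p-G_x(p)]\big)+\beta_k\lambda_k\Big)\\ \text{s.t. }&\begin{pmatrix}\lambda_k&a_k'&\tilde{\mathbb E}_kp'\\ a_k&S_k&Y_k\\ \tilde{\mathbb E}_kp&Y_k'&\tilde{\mathbb E}_kpp'\end{pmatrix}\succeq0,\quad \tilde{\mathbb E}_k\text{ positive},\quad\tilde{\mathbb E}_k1=\lambda_k,\quad\forall k,\\ &\sum_k\lambda_k=1,\qquad\sum_ka_k=0,\qquad\sum_kS_k=\Sigma .\end{aligned}\tag{5}$$

For $P\in\mathcal P(\mu,\Sigma)$, select for each $h$ an optimal piece $k$ and an optimal integer vector $p$ in (4). The moments of $(\tilde h-\mu,p)$, restricted to the event that $k$ is selected, are feasible in (5). Their objective value is the expected cost under $P$. This proves $Z\le Z_r$.

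The feasible set of (5) is compact and does not depend on $x$, and the objective is affine in $x$. After the rows with $\sigma_i=0$ are removed, a strictly feasible point comes from choosing $k$ and $p$ uniformly and independently of $\tilde h$. The ellipsoid method [9] therefore minimizes the convex function $c'x+Z_r(x,\Sigma)$ over $X$. Its running time is polynomial in the input length, in $(n(L+1))^r$, and in the number of digits of additive accuracy.

PROPOSITION 2.1. *Suppose (3) holds with $\rho\ge1$, and let $Z_0(x)=\mathbb U(\mathcal Q(\mu,x))$. Then*

$$Z(x,\Sigma)-Z_0(x)\le Z_r(x,\Sigma)-Z_0(x)\le\rho\,\big(Z(x,\Sigma)-Z_0(x)\big).$$

*If $c'x+Z_0(x)\ge0$ on $X$, every minimizer of $c'x+Z_r(x,\Sigma)$ is a $\rho$-approximate solution of (1).*

PROOF. Mix a distribution in $\mathcal P(\mu,\rho\Sigma)$, given weight $1/\rho$, with the point mass at $\mu$. The mixture lies in $\mathcal P(\mu,\Sigma)$. Hence $Z(x,\rho\Sigma)-Z_0(x)\le\rho(Z(x,\Sigma)-Z_0(x))$, and both claims follow from (3). □

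Thus (3) approximates the part of the cost that is caused by uncertainty, however small it is compared with the deterministic part.

**2.2. Reduction to a rounding problem.** Fix a pseudo-expectation. Put $\bar p=\tilde{\mathbb E}p$ and $f_i=p_i-\bar p_i$, so that $f_0=0$. Let

$$\mathcal N=\operatorname{tr}\big(\Sigma^{1/2}\,\tilde{\mathbb E}[ff']\,\Sigma^{1/2}\big)^{1/2}.$$

This is the nuclear norm of the linear map that sends the $i$th unit vector to $\sigma_if_i$. Set $\sigma_0=0$ and $\sigma(A)=(\sum_{i\in A}\sigma_i^2)^{1/2}$. Decomposing the map into maps of rank one shows that, for any sets $A_j$ and functions $g_j\in\mathcal F_r$,

$$f_i=\sum_{j:\,i\in A_j}g_j\ \text{ whenever }\sigma_i>0\quad\Longrightarrow\quad\mathcal N\le\sum_j\sigma(A_j)\|g_j\|.\tag{6}$$

A true random vector $\hat p\in[0,L]^n$, with $\hat p_0=0$, is *admissible* if

$$\mathbb E(\hat p_j-\hat p_i-\ell)_+\le2\,\tilde{\mathbb E}(p_j-p_i-\ell)_+\qquad\text{for all nodes }i,j\text{ and all }\ell\in\mathbb Z.$$

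A *$\gamma$-rounding* is a jointly distributed pair $(\xi,\hat p)$ with $\hat p$ admissible and

$$\mathbb E\xi=0,\qquad\mathbb E\xi\xi'\preceq\Sigma,\qquad\mathbb E\xi'\hat p\ge\mathcal N/\gamma .$$

LEMMA 2.1. *Let $m\in\mathbb R^n$ and $x\in X$. Then $\tilde{\mathbb E}[m'p-G_x(p)]\le\mathcal Q(m,x)$. If a $\gamma$-rounding exists, there is a random vector $\xi^*$ with*

$$\mathbb E\xi^*=0,\qquad\mathbb E\xi^*\xi^{*\prime}\preceq2\gamma^2\Sigma,\qquad\mathbb E\,\mathcal Q(m+\xi^*,x)\ge\mathcal N+\tilde{\mathbb E}[m'p-G_x(p)].\tag{7}$$

PROOF. Let $\Psi(p)=\mathcal Q(m,x)-m'p+G_x(p)$. Let $w$ be optimal in (2) for $h=m$, and put $y=m-Ww$. Substitution gives

$$\begin{aligned}\Psi(p)={}&\sum_{e=(i,j)}\big[(u_e-w_e)(p_j-p_i-q_e)_++w_e(p_i-p_j+q_e)_+\big]\\&+\sum_i\big[(y_i)_+(L-p_i)+(-y_i)_+\,p_i\big].\end{aligned}$$

On $[0,L]^n$, this is a nonnegative combination of functions $(p_j-p_i-\ell)_+$ with integer $\ell$. Therefore $\tilde{\mathbb E}\Psi\ge0$, which is the first claim, and $\mathbb E\Psi(\hat p)\le2\tilde{\mathbb E}\Psi$.

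Toss an independent fair coin to choose between $\xi^*=0$ and $\xi^*=2\gamma\xi$. In the second case, use $\hat p$ in (4). This gives

$$\mathbb E\,\mathcal Q(m+\xi^*,x)\ge\mathcal Q(m,x)+\gamma\,\mathbb E\xi'\hat p-\tfrac12\mathbb E\Psi(\hat p)\ge\mathcal Q(m,x)+\mathcal N-\tilde{\mathbb E}\Psi ,$$

which is the last inequality in (7). The moment conditions are immediate. □

LEMMA 2.2. *Suppose that (7), with $\Sigma$ replaced throughout by $\Sigma/\lambda$, can be satisfied for every pseudo-expectation of level $r$, every $x\in X$, every $\lambda\in(0,1]$, and every $m$ with $|m_i-\mu_i|\le\sigma_i/\sqrt\lambda$ for all $i$. Then (3) holds with $\rho=1+2K\gamma^2$.*

PROOF. Take an optimal solution of (5). A piece with $\lambda_k=0$ has $a_k=0$ and $Y_k=0$, and it contributes nothing.

For $\lambda_k>0$, put $\tilde{\mathbb E}=\tilde{\mathbb E}_k/\lambda_k$ and $m_k=\mu+a_k/\lambda_k$. Since $a_ka_k'/\lambda_k\preceq S_k\preceq\Sigma$, the vector $m_k$ satisfies the stated bound. Let $Y=(Y_k-a_k\bar p')/\lambda_k$. Taking a Schur complement and enlarging its upper left block gives

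$$\begin{pmatrix}\Sigma/\lambda_k&Y\\Y'&\tilde{\mathbb E}[ff']\end{pmatrix}\succeq0 .$$

Thus $Y=(\Sigma/\lambda_k)^{1/2}\,\Theta\,(\tilde{\mathbb E}[ff'])^{1/2}$ for a contraction $\Theta$. It follows that $\operatorname{tr}Y\le\mathcal N$, where $\mathcal N$ is computed with $\Sigma/\lambda_k$.

Let $\xi_k^*$ satisfy (7). The $k$th term of the objective is then at most

$$\lambda_k\,\mathbb E\big[\alpha_k\mathcal Q(m_k+\xi_k^*,x)+\beta_k\big].$$

Let $\tilde h=m_k+\xi_k^*$ with probability $\lambda_k$. Its expected disutility is at least $Z_r(x,\Sigma)$, and its mean is $\mu$. Its covariance matrix is at most $\sum_ka_ka_k'/\lambda_k+2K\gamma^2\Sigma\preceq\rho\Sigma$. □

**3. Unmet demand.** When $L=1$, the dual vectors are binary. If also $q=0$, the second-stage cost is the demand that cannot be served.

THEOREM 3.1. *Under Assumptions 1 and 2, if $L=1$, then (3) holds with $r=3$ and $\rho=CK\log n$.*

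PROOF. By Lemmas 2.1 and 2.2, it suffices to construct an $O(\sqrt{\log n})$-rounding for every diagonal $\Sigma$. We may assume $\mathcal N>0$. Put

$$b_i=\min(\bar p_i,1-\bar p_i),\qquad d(i,j)=\min\{\tilde{\mathbb E}|p_i-p_j|,\ b_i+b_j\}.$$

Since $|b_i-b_j|\le\tilde{\mathbb E}|p_i-p_j|$, the function $d$ is a pseudometric on $\{0,\dots,n\}$. It satisfies $d(i,0)=b_i$. Also $\|f_i\|^2\le b_i$ and $\|f_i-f_j\|^2\le\tilde{\mathbb E}|p_i-p_j|$, so $\|f_i-f_j\|^2\le2d(i,j)$.

*Step 1: Separated balls.* We adapt the greedy rule of Mettu and Plaxton [14]. For $l\in\mathbb Z$, let $s_l=34^{2l}$. For each $i$ with $\sigma_i>0$, let $r_i^l$ be the smallest radius $t$ such that the closed ball $B(i,t)$ satisfies $t\,\sigma(B(i,t))^2\ge s_l$.

Scan these nodes in increasing order of $r_i^l$. Accept $i$ if its distance to 0 and to every node already accepted exceeds $8r_i^l$. Let $N_l$ be the accepted set and $n_l=|N_l|$. Every scanned node $i$ is within $8r_i^l$ of $N_l\cup\{0\}$. For large $l$ the set $N_l$ is empty, so

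$$T=\sum_ln_l\sqrt{s_l}<\infty .$$

*Step 2: $\mathcal N\le400\,T$.* Fix $l_0$, and put $\pi_{l_0-1}(i)=i$ for the nodes with $\sigma_i>0$. For $l\ge l_0$, obtain $\pi_l$ from $\pi_{l-1}$ by moving each nonzero value $a$ to a point of $N_l\cup\{0\}$ within distance $8r_a^l$. The value 0 is not moved. Define

$$\Gamma_l=\sum_i\sigma_i^2d(i,\pi_l(i)),\qquad H_{l_0}=ns_{l_0},\qquad H_{l+1}=\Gamma_l+n_ls_{l+1}.$$

Consider a nonempty group $A=\pi_{l-1}^{-1}(a)$ with $a\ne0$, and let $\Gamma_A=\sum_{i\in A}\sigma_i^2d(i,a)$. By Markov's inequality, the ball about $a$ of radius $2(\Gamma_A+s_l)/\sigma(A)^2$ carries at least half of the total variance $\sigma(A)^2$. Hence $r_a^l$ is at most this radius. Writing $a^+$ for the new position of $a$, we get

$$\sum_A\sigma(A)^2d(a,a^+)\le16H_l,\qquad\Gamma_l\le17H_l .$$

There are at most $H_l/s_l$ such groups. Apply (6) to the telescoping sum $f_i=\sum_{l\ge l_0}(f_{\pi_{l-1}(i)}-f_{\pi_l(i)})$, and use the Cauchy–Schwarz inequality at each level. This yields

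$$\mathcal N\le\sqrt{32}\sum_{l\ge l_0}H_l/\sqrt{s_l}.$$

The bound on $\Gamma_l$ gives

$$H_{l+1}/\sqrt{s_{l+1}}\le\tfrac12H_l/\sqrt{s_l}+34\,n_l\sqrt{s_l}.$$

So the preceding sum is at most $2n\sqrt{s_{l_0}}+68T$. Let $l_0\to-\infty$.

*Step 3: Rounding at one scale.* Fix $l$, and write $r_a=r_a^l$ and $B_a=B(a,r_a)$ for $a\in N_l$. Choose independent uniform signs $\epsilon_a$ and an independent uniform $\theta\in(0,1)$. Define

$$\chi_j=\sum_{a\in N_l}\epsilon_a\min\{3r_a,(4r_a-d(j,a))_+\},\qquad\hat p_j=\mathbf 1[\bar p_j+\chi_j>\theta].$$

Distinct centers satisfy $d(a,a')>4r_a+4r_{a'}$, and every center satisfies $d(a,0)>8r_a$. Thus the summands have disjoint supports, $\chi$ is 1-Lipschitz, and $\chi_0=0$. In particular $\bar p_j+\chi_j\in[0,1]$, so $\mathbb E\hat p=\bar p$. Moreover,

$$\mathbb E(\hat p_j-\hat p_i)_+\le\bar p_j-\bar p_i+\tilde{\mathbb E}|p_j-p_i|=2\,\tilde{\mathbb E}(p_j-p_i)_+ .$$

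For an integer $\ell\ne0$, the function $(p_j-p_i-\ell)_+$ is affine on binary vectors. Hence $\hat p$ is admissible.

For $j\in B_a$ we have $d(j,a)\le r_a<b_a$, which implies $|\bar p_j-\bar p_a|\le r_a$. On the event $|\theta-\bar p_a|<2r_a$, which has probability $4r_a$, every $j\in B_a$ therefore satisfies $\hat p_j=\mathbf 1[\epsilon_a=1]$.

The variables

$$y_a=\sum_{j\in B_a}\sigma_j^2\hat p_j/\sigma(B_a)$$

are the coordinates of $\Sigma^{1/2}\hat p$ along orthonormal vectors. Given $\theta$, they are independent. The expected conditional variance of $y_a$ is at least $r_a\sigma(B_a)^2\ge s_l$. Consequently, the covariance matrix $M_l$ of $\Sigma^{1/2}\hat p$ has at least $n_l$ eigenvalues of size $s_l$ or more.

*Step 4: Mixing the scales.* Let $l^*$ be the largest index with $n_l>0$, and put $J=\lceil\log 4n\rceil$. The scales $l\le l^*-J$ contribute at most $\sqrt{s_{l^*}}/2\le T/2$ to $T$.

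Choose $l$ uniformly from $l^*-J+1,\dots,l^*$ and apply Step 3. The resulting vector $\hat p$ is admissible. The covariance matrix $M$ of $\Sigma^{1/2}\hat p$ satisfies $M\succeq M_l/J$ for each of these $l$. Counting its eigenvalues $\lambda_j(M)$ gives

$$\operatorname{tr}M^{1/2}=\int_0^\infty\#\{j:\lambda_j(M)\ge t^2\}\,dt\ge\sum_{l=l^*-J+1}^{l^*}n_l\frac{\sqrt{s_l}-\sqrt{s_{l-1}}}{\sqrt J}\ge\frac{T}{3\sqrt J}.$$

Finally, put $\xi=\Sigma^{1/2}M^{-1/2}\Sigma^{1/2}(\hat p-\bar p)$, using the pseudoinverse. Then $\mathbb E\xi=0$ and $\mathbb E\xi\xi'\preceq\Sigma$, while

$$\mathbb E\xi'\hat p=\operatorname{tr}M^{1/2}\ge\mathcal N/(1200\sqrt J).\qquad\square$$

**4. General transportation costs.** With general costs, a dual price can fluctuate a little and often, or a great deal and rarely. The proof must track the size and the probability of a fluctuation separately. Let $\sigma_{\max}=\max_i\sigma_i>0$.

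ASSUMPTION 3. *The number $N\ge4$ satisfies $n,|E|,L\le N$. Moreover, $|\mu_i|\le N\sigma_{\max}$ and $u_e(x)\le N\sigma_{\max}$ for all $i$, all $e$, and all $x\in X$.*

THEOREM 4.1. *Under Assumptions 1–3, for every integer $B$ with $1\le B\le\log N$, the inequalities (3) hold with*

$$r=2B+2,\qquad\rho=K\,N^{60/B}(\log N)^{CB}.$$

Taking $B=\lceil120/\varepsilon\rceil$, and enlarging $N$ if necessary, gives $\rho=O_\varepsilon(KN^\varepsilon)$ with a model of size $KN^{O(1/\varepsilon)}$. Taking $B=\lceil\sqrt{\log N/\log\log N}\rceil$ gives the quasi-polynomial statement of §1.1.

In the proof we may assume that $N$ exceeds an absolute constant, since this affects only $C$. Fix a pseudo-expectation of level $2B+2$, and set

$$R=N^{12/B},\qquad\beta=\frac1{12(B+1)^2},\qquad\kappa=\lceil C\beta^{-1}\log N\rceil .$$

Thus $\kappa=O(\log^3N)$. For $s\ge0$, define

$$\Xi_s(i,j)=\tilde{\mathbb E}(f_j-f_i-s)_+ .$$

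Because any three coordinates have a true joint distribution,

$$\Xi_{s+s'}(k,j)\le\Xi_s(k,i)+\Xi_{s'}(i,j).\tag{8}$$

The quantities $\tilde{\mathbb P}(|f_i-f_j|>s)$ satisfy the same inequality. A set $I$ of nodes is *$(t,\delta)$-separated* if $\tilde{\mathbb P}(|f_i-f_j|>t)>\delta$ for all distinct $i,j\in I$.

We use a standard ball-growing lemma (see Linial and Saks [13]). Discarding nodes in order to control two parameters at once is also the idea behind the hop-constrained embeddings of Haeupler et al. [10].

LEMMA 4.1. *Every undirected graph on at most $N+1$ vertices has a random vertex subset that contains each vertex with probability at least $1-\beta$ and induces connected components of diameter at most $\kappa$.*

PROOF. Take nonnegative vertex weights with total one, and add $1/(N+1)$ to each. Grow a ball in the remaining graph until the next layer weighs at most $\beta/2$ times the ball. Keep the ball, discard the layer, and repeat on the other vertices.

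Each radius is at most $\log(2N+2)/\log(1+\beta/2)$. The total discarded weight is at most $\beta$. Since the initial weights were arbitrary, the minimax theorem gives the required distribution. □

**4.1. Finding separated nodes.**

LEMMA 4.2. *Suppose $\mathcal N\ge\sigma_{\max}/(24N^2)$. There are $t>0$, $\delta=R^{-b}$ with $1\le b\le B$, and a family $\mathcal A$ of disjoint nonempty subsets of $\{1,\dots,n\}$ such that*

$$t\sqrt\delta\sum_{A\in\mathcal A}\sigma(A)\ge\frac{\mathcal N}{R^{3/2}(\log N)^C}.\tag{9}$$

*Every set consisting of 0 and one node from each $A\in\mathcal A$ is $(t,\delta)$-separated.*

PROOF. For $0\le a,b\le B$, put $t_a=2LR^{-a}$ and $\delta_b=R^{-b}$. Let $\mathcal G_{ab}$ be the graph on $\{0,\dots,n\}$ that joins $i$ and $j$ when $\tilde{\mathbb P}(|f_i-f_j|>t_a)\le\delta_b$. This graph is complete if $a=0$ or $b=0$, and it can only lose edges as either index increases.

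Apply Lemma 4.1 to all these graphs and intersect the subsets. Replace the intersection by the empty set if it omits 0. Each node remains with probability at least $1/2$.

Let $\mathcal N(S)$ denote the nuclear norm after the columns outside $S$ are set to zero. Averaging these restricted maps multiplies every column by a number of at least $1/2$. By convexity, some outcome $S\ni0$ has $\mathcal N(S)\ge\mathcal N/2$.

Let $\mathcal C_{ab}$ be the partition of $S$ into the components of $\mathcal G_{ab}[S]$. These partitions become finer as either index increases. If $i$ and $j$ belong to the same class, then

$$\tilde{\mathbb P}(|f_i-f_j|>\kappa t_a)\le\kappa\delta_b.\tag{10}$$

Choose a representative of each class, taking 0 when possible. Let $c_{ab}(i)$ be the representative of the class of $i$, and put $c_{a,B+1}(i)=i$.

We now approximate $f_i$ by functions that are rarely updated. Set $g_i^{a0}=0$, and for $1\le b\le B+1$ define pointwise

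$$g_i^{ab}=\begin{cases}g_i^{a,b-1},&\text{if }|f_{c_{ab}(i)}-f_{c_{a,b-1}(i)}|\le\kappa t_a,\\ f_{c_{ab}(i)},&\text{otherwise.}\end{cases}$$

Then $g_i^{0b}=0$. Induction on $b$ gives the first bound below, and (10) gives the second:

$$|g_i^{ab}-f_{c_{ab}(i)}|\le b\kappa t_a,\qquad\tilde{\mathbb P}(g_i^{ab}\ne g_i^{a,b-1})\le\kappa\delta_{b-1}.$$

For $a\ge1$, let $\Lambda_a=2(B+1)\kappa t_{a-1}$. Let $\omega_i^{ab}$ be the function $g_i^{ab}-g_i^{a-1,b}$ clipped to the interval $[-\Lambda_a,\Lambda_a]$. No clipping occurs at $b=B+1$, and $\omega_i^{a0}=0$. Therefore

$$f_i=\big(f_i-g_i^{B,B+1}\big)+\sum_{a=1}^B\sum_{b=1}^{B+1}\big(\omega_i^{ab}-\omega_i^{a,b-1}\big).\tag{11}$$

Each term is $(2B+2)$-local, so its norm is computed in a true distribution. In particular,

$$\|\omega_i^{ab}-\omega_i^{a,b-1}\|\le2\Lambda_a\sqrt{2\kappa\delta_{b-1}} .$$

For $b\le B$, this difference depends on $i$ only through its class in $\mathcal C_{ab}$. It vanishes on the class of 0.

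Apply (6) to (11), using these classes for $b\le B$ and singletons for the other terms. The singleton terms contribute at most

$$(\log N)^C\,nL\,R^{-B/2}\sigma_{\max}\le(\log N)^CN^{-4}\sigma_{\max}\le\mathcal N/4 .$$

Hence

$$\frac{\mathcal N}4\le(\log N)^CR^{3/2}\sum_{a,b=1}^Bt_a\sqrt{\delta_b}\sum_{A\in\mathcal C_{ab},\ 0\notin A}\sigma(A).$$

Choose the largest of the $B^2$ terms to obtain (9). Nodes in different classes are nonadjacent in $\mathcal G_{ab}$, which gives the separation. □

**4.2. Ordering separated nodes.** Separated prices need not be free to move independently, since one may always dominate another. The next lemma assigns heights so that nodes of nearly equal height can move independently. It is an approximate form of Mirsky's partition of a partial order into antichains [15].

LEMMA 4.3. *Let $t>0$ and $\delta=R^{-b}$ with $1\le b\le B$. There are numbers $t_*$ and $\eta$ satisfying*

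$$\frac{t}{R(\log N)^{CB}}\le t_*\le t,\qquad\frac{t\delta}{(\log N)^{CB}}\le\eta\le\frac t4,$$

*with the following property. Every $(t,\delta)$-separated set $I$ has a random subset $J$, containing each node with probability at least $3/4$, and a random function $\phi:J\to[-t/4,t/4]$ such that*

$$\phi(j)-\phi(i)+\eta\le\Xi_{t_*}(i,j)\qquad\text{for all distinct }i,j\in J.\tag{12}$$

PROOF. For $0\le l\le b$, put

$$\tau_l=4^{l-b-1}t,\qquad\Delta_l=\frac{tR^{-l}}{8\kappa},\qquad t_*=\frac{\beta\tau_0}{8\kappa R}.$$

We refine a partition in rounds $l=0,\dots,b$, discarding some nodes in each round. At the start of round $l$, each node has a function $y_i$. Nodes $i,j$ of the same class will satisfy

$$|(f_i-f_j)-(y_i-y_j)|\le2\tau_l,\qquad\tilde{\mathbb E}(y_j-y_i)_+\le\Xi_{t_*}(i,j)+\beta\Delta_l/2.\tag{13}$$

Initially there is one class and $y_i=f_i$. Then (13) holds because $t_*\le\beta\Delta_0/2$. Later, $y_i$ depends only on $p_i$ and on one coordinate common to its class. Every inequality between functions used below therefore involves at most four coordinates.

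*Splitting a class.* Divide the real line into cells of length $\Delta_l$, with a uniformly random shift. Discard $i$ if $\tilde{\mathbb E}y_i$ is within $\beta\Delta_l$ of a cell boundary. Let $\phi_l(i)$ be the midpoint of the cell containing $\tilde{\mathbb E}y_i$.

Next, apply Lemma 4.1 to the graph that joins $i,j$ when $\tilde{\mathbb E}|y_i-y_j|\le4\Delta_l$. Two survivors stay in the same class if they share both a cell and a component. In that case,

$$\tilde{\mathbb E}|y_i-y_j|\le4\kappa\Delta_l.\tag{14}$$

If they are separated in this round, we claim that

$$\beta\big(\phi_l(j)-\phi_l(i)+\Delta_l\big)\le\tilde{\mathbb E}(y_j-y_i)_+ .$$

There are three cases.

- If the cell of $j$ is below that of $i$, the left side is nonpositive.
- If it is $k\ge1$ cells above, then $\tilde{\mathbb E}(y_j-y_i)\ge(k-1+2\beta)\Delta_l\ge\beta(k+1)\Delta_l$.
- If the cells agree, the components differ. Then $\tilde{\mathbb E}(y_j-y_i)_+\ge(4\Delta_l-\Delta_l)/2$.

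Combining the claim with (13) gives

$$\beta\big(\phi_l(j)-\phi_l(i)+\Delta_l/2\big)\le\Xi_{t_*}(i,j).\tag{15}$$

*Preparing the next round.* If $l<b$, choose a node $a$ in each new class and set

$$y_i^{\rm new}=\operatorname{sign}(f_i-f_a)\,\big(|f_i-f_a|-\tau_{l+1}\big)_+ .$$

The first part of (13) then holds at level $l+1$. By (13) at level $l$, we have $|y_i^{\rm new}|\le(|y_i-y_a|-2\tau_l)_+$. Thus (14) gives

$$\tilde{\mathbb E}|y_i^{\rm new}|\le4\kappa\Delta_l,\qquad\tilde{\mathbb P}(y_i^{\rm new}\ne0)\le2\kappa\Delta_l/\tau_l.\tag{16}$$

The map defining $y_i^{\rm new}$ is nondecreasing and 1-Lipschitz in $f_i$. Hence

$$(y_j^{\rm new}-y_i^{\rm new})_+\le(f_j-f_i-t_*)_++t_*\mathbf 1[y_i^{\rm new}\ne0\text{ or }y_j^{\rm new}\ne0].$$

The last term has expectation at most $4\kappa t_*\Delta_l/\tau_l\le\beta\Delta_{l+1}/2$. This proves the second part of (13) at level $l+1$.

*Combining the rounds.* A node is discarded with probability at most $3\beta(b+1)\le1/4$. Let $J$ be the set of survivors.

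After round $b$, all classes are singletons. Indeed, for distinct nodes in one class, (13) and separation would give

$$\tilde{\mathbb E}|y_i-y_j|>(t-2\tau_b)\delta=4\kappa\Delta_b,$$

contradicting (14).

Since $\tilde{\mathbb E}f_i=0$, we have $|\phi_0|\le\Delta_0$. By (16), $|\phi_{l+1}|\le5\kappa\Delta_l$. Put

$$\nu=\frac1{80\kappa},\qquad\phi=\beta\sum_{l=0}^b\nu^l\phi_l,\qquad\eta=\beta\nu^b\Delta_b/4 .$$

Then $|\phi|\le t/4$.

Suppose $i$ and $j$ are first separated in round $l$. Earlier rounds cancel in $\phi(j)-\phi(i)$. Later rounds contribute at most $20\beta\kappa\nu^{l+1}\Delta_l=\beta\nu^l\Delta_l/4$. So (15) gives

$$\phi(j)-\phi(i)+\beta\nu^l\Delta_l/4\le\nu^l\,\Xi_{t_*}(i,j),$$

which implies (12). The stated bounds on $t_*$ and $\eta$ follow from their definitions. □

**4.3. Nearly extremal distribution.**

PROOF OF THEOREM 4.1. We verify the hypothesis of Lemma 2.2. Rename $\Sigma/\lambda$ as $\Sigma$. In this notation, Assumption 3 gives

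$$\sum_eu_e(x)+|m_i|\le M:=3N^2\sigma_{\max}\qquad\text{for all }i.$$

*Small nuclear norm.* Suppose $\mathcal N<\sigma_{\max}/(24N^2)$. Choose $i$ with $\sigma_i=\sigma_{\max}$, and let $\mathbf e_i$ be the $i$th unit vector. The convex function $F(y)=\mathcal Q(m+y\mathbf e_i,x)$ has slope $L$ for $y\ge M$ and slope 0 for $y\le-M$. Thus

$$F(2M)+F(-2M)-2F(0)\ge M .$$

Let $\xi^*$ take each of the values $\pm2M\mathbf e_i$ with probability $\sigma_{\max}^2/(8M^2)$, and let it be zero otherwise. Its covariance matrix is at most $\Sigma$. It raises the expected cost above $\mathcal Q(m,x)$ by at least $\sigma_{\max}/(24N^2)$. By the first claim of Lemma 2.1, (7) holds for every $\gamma\ge1$.

*Construction of prices.* In the remaining case, take $t$, $\delta$ and $\mathcal A$ from Lemma 4.2, and omit the sets with $\sigma(A)=0$. From each $A\in\mathcal A$, select one node $i$ with probability $\sigma_i^2/\sigma(A)^2$. Apply Lemma 4.3 to the selected nodes together with 0.

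If $0\notin J$, set $v=\xi=0$. Otherwise, choose independent uniform signs $\epsilon_i$ for $i\in J\setminus\{0\}$, put $\epsilon_0=0$, and choose an independent uniform $\theta\in[-t/2,t/2]$. For every node $j$ of the network, define

$$\Phi_s(j)=\min_{i\in J}\big\{\phi(i)+\eta\epsilon_i/2+\Xi_s(i,j)\big\},$$

$$V_j=\int_0^{t_*}\mathbf 1[\Phi_s(j)>\theta]\,ds,\qquad v_j=V_j-V_0 .$$

In both cases, put $\hat p=\bar p+v$.

*Admissibility.* For $0\le s'\le t_*$,

$$(v_j-v_i-s')_+\le\int_0^{t_*-s'}\mathbf 1[\Phi_{s+s'}(j)>\theta\ge\Phi_s(i)]\,ds .$$

For $s'>t_*$ the left side vanishes. By (8), $\Phi_{s+s'}(j)\le\Phi_s(i)+\Xi_{s'}(i,j)$. Integrating over $\theta$ and using $t_*\le t$, we obtain

$$\mathbb E(v_j-v_i-s')_+\le\Xi_{s'}(i,j)\qquad\text{for all }s'\ge0.\tag{17}$$

Since $\Xi_{L-\bar p_j}(0,j)=\Xi_{\bar p_j}(j,0)=0$, it follows that $\hat p\in[0,L]^n$ almost surely.

Given $\ell\in\mathbb Z$, put $s'=\ell-\bar p_j+\bar p_i$. If $s'\ge0$, then (17) implies the admissibility inequality. If $s'<0$, then

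$$\mathbb E(v_j-v_i-s')_+\le|s'|+\Xi_0(i,j)\le2\,\tilde{\mathbb E}(f_j-f_i-s')_+ ,$$

where the last step uses $\tilde{\mathbb E}(f_j-f_i)=0$. Hence $\hat p$ is admissible.

*Construction of demands.* Suppose $0\in J$. By (12), for $j\in J$ and $s\le t_*$, the minimum defining $\Phi_s(j)$ is attained at $i=j$. Therefore

$$V_j=t_*\mathbf 1[\phi(j)+\eta\epsilon_j/2>\theta]\qquad(j\in J).$$

In particular, $V_0$ does not depend on the signs. For $j\in J\cap A$ with $A\in\mathcal A$, define

$$\xi_j=\epsilon_j\,\sigma(A)\sqrt{t/\eta}\ \mathbf 1\big[|\theta-\phi(j)|<\eta/2\big],$$

and set all other coordinates to zero.

The signs make these coordinates centered and uncorrelated. The event in the indicator has conditional probability $\eta/t$. Together with the selection probabilities, this gives $\mathbb E\xi_j^2\le\sigma_j^2$. On the same event, $V_j=t_*\mathbf 1[\epsilon_j=1]$.

A selected node and node 0 both belong to $J$ with probability at least $1/2$. Using (9), we conclude that

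$$\mathbb E\xi'\hat p\ge\frac{t_*}4\sqrt{\frac\eta t}\sum_{A\in\mathcal A}\sigma(A)\ge\frac{\mathcal N}{R^{5/2}(\log N)^{CB}} .$$

This is a $\gamma$-rounding with $\gamma=N^{30/B}(\log N)^{CB}$. Lemmas 2.1 and 2.2 complete the proof. □

The construction gives a simple stress test. In the risk-neutral case, it chooses a random set of locations and gives them shocks with independent signs. Within the stated variance factor, all of the harm that uncorrelated demands can do to a network is reproduced by dependence among the *sizes* of their fluctuations.

Both theorems extend to bounded correlation. Suppose $D\preceq\Sigma\preceq\chi D$ for a diagonal matrix $D$, and solve (5) with $\chi D$. If the relevant theorem applies to $\chi D$, the value lies between $Z(x,\Sigma)$ and $Z(x,\chi\rho\Sigma)$.

**5. Complexity of the problem with correlated demands.** We now allow any positive semidefinite covariance matrix.

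THEOREM 5.1. *Let $L=1$, $q=0$, $\mu=0$ and $\mathbb U(y)=y$, with fixed capacities and $\Sigma\succeq0$ part of the input. Approximating $Z$ within any constant factor is NP-hard. For every $\varepsilon\in(0,1)$, no polynomial-time algorithm approximates $Z$ within $2^{(\log n)^{1-\varepsilon}}$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\operatorname{polylog}n})$.*

PROOF. A projection game is a bipartite graph on $V_1\cup V_2$ with a map $\pi_{vw}:\{1,\dots,m\}\to\{1,\dots,m'\}$ on each edge. Its value is the largest fraction of edges on which a labeling satisfies $\pi_{vw}(a_v)=b_w$.

We use the following standard consequence of the PCP theorem [2] and parallel repetition [19]. There is a constant $c_0<1$ such that, for every $T$, a 3SAT instance of size $s$ reduces in time $s^{O(T)}$ to a projection game in which all vertices of $V_2$ have the same degree $d$. The value is 1 if the formula is satisfiable and at most $\delta=c_0^T$ otherwise.

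Let $k$ be the smallest power of two that is at least $|V_2|m'$. Index coordinates of $\mathbb R^k$ by the pairs $(w,b)$, and put

$$z_{va}=\sum_{w\sim v}\mathbf e_{(w,\pi_{vw}(a))},\qquad H^2=|V_2|d^2 .$$

For a partial labeling of $V_1$, let $z=\sum_vz_{va_v}$. Its squared norm counts collisions, as in Dinur and Steurer [6]. A satisfying labeling gives a vector $z^*$ with $\|z^*\|_2=H$. In the unsatisfiable case, every such $z$ satisfies

$$\|z\|_2^2\le d\sum_w\max_bz_{(w,b)}\le\delta H^2 .$$

In particular, $\delta H^2\ge1$ in that case.

Identify the $k$ coordinates with binary vectors. Let $\mathcal O$ consist of the $2k^2$ orthogonal maps $\mathbf e_y\mapsto\pm(-1)^{a\cdot y}\mathbf e_{y\oplus b}$. For uniform $O\in\mathcal O$ and any $z$, the vector $Oz$ has mean zero and covariance matrix $\|z\|_2^2I/k$.

Create one block of nodes for each $O\in\mathcal O$. For each $v\in V_1$, the block contains a chain of $m+1$ nodes carrying the vectors

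$$Oz_{v1},\quad O(z_{v2}-z_{v1}),\quad\dots,\quad O(z_{vm}-z_{v,m-1}),\quad-Oz_{vm}.$$

Order the blocks linearly, so that each node of an earlier block precedes each node of a later block. Let $F$ be the matrix whose rows are the vectors of the nodes, and set $\Sigma=FF'$. Whenever $i$ precedes $j$, add an arc $(i,j)$ of capacity $M=n\operatorname{tr}\Sigma$.

A binary vector $p$ has $G(p)=0$ if it is the indicator of a down-set, and $G(p)\ge M$ otherwise. A down-set splits at most one block, and the vectors of a full chain sum to zero. Thus the values of $F'p$ on down-sets are exactly the vectors $Oz$, where $z$ comes from a partial labeling.

In the satisfiable case, take $\tilde h=\sqrt k\,FOz^*/H$ with $O$ uniform. It has mean zero and covariance matrix $\Sigma$. Choosing the down-set with $F'p=Oz^*$ in (4) gives

$$Z\ge\sqrt k\,H .$$

In the unsatisfiable case, write any feasible $\tilde h$ as $F\zeta$, where $\zeta=F^+\tilde h$. Then $\mathbb E\|\zeta\|_2^2\le k$, and (4) gives

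$$\mathcal Q(\tilde h)\le\sqrt\delta\,H\|\zeta\|_2+(\|\tilde h\|_1-M)_+ .$$

The last term has expectation at most $\mathbb E\|\tilde h\|_1^2/M\le1$. Hence $Z\le2\sqrt{k\delta}\,H$.

The two cases differ by a factor of at least $1/(2\sqrt\delta)$, and the instance has size $s^{O(T)}$. A large constant $T$ proves the first claim. Taking $T=\lceil(\log s)^{2/\varepsilon}\rceil$ proves the second. □

Three questions remain open. We do not know whether the logarithm in Theorem 3.1 is necessary. We also do not know whether Theorem 4.1 holds with a polylogarithmic factor, or with no bound on the size of the data.
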